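# Solving Random Triangle-Generated Instances of the Rectilinear Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis's generators GEN1 and GEN2M build instances of the rectilinear quadratic assignment problem from $t$ random triangles that are tight on a hidden placement of $n$ objects on a grid. The set of their possible outputs is known to be hard. We ask whether a typical output is hard. Let the longer side of the grid be $m=O(\sqrt n)$, fix $\varepsilon>0$, and let $n\to\infty$. We prove that, with high probability, an optimal solution can be found in polynomial time whenever $t\ge\varepsilon nm$. This includes the scaling $t\approx n^2/4$ with which the generators were tested. If $t/(n\log n)\to\infty$, one can still get within an $\varepsilon$ fraction of the gap between the optimal and average values. We also find a sharp threshold. For $t\le(\frac12-\varepsilon)nm$ there are at least $2^{n^\varepsilon}$ optimal solutions. For $t\ge(\frac12+\varepsilon)nm$ the optimum is unique up to symmetry, provided that the grid is either full or has at least an $\varepsilon$ fraction of its cells empty.

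**Key words:** Quadratic assignment, Test instances, Planted solutions, Betweenness, Average-case analysis

## 1. Introduction

Let $S$ be a set of $n$ points in the plane, $D$ the matrix of their rectilinear distances $d$, and $W=(w_{ij})$ a matrix of flows between $n$ objects. The *rectilinear quadratic assignment problem* (QAP) asks for a bijection $\pi$ from the objects to $S$ minimizing

$$f(\pi)=\sum_{i<j}w_{ij}\,d(\pi(i),\pi(j)).\tag{1}$$

Heuristics for the QAP are often tested on instances with a planted optimum. Constructions of such instances were given by Palubeckis (1988, 1999, 2000), Li and Pardalos (1992) and Drugan (2015). The basic construction of Palubeckis (1999) places the objects on a grid and adds up triangles with one negative and two positive edges, each costing nothing under that placement.

Two rigorous facts about the difficulty of these instances are known. Cyganski, Vaz and Virball (1994) showed that a linear program computes their optimal *value*. Palubeckis (1999) showed that they nevertheless form a hard set in the sense of Sanchis (1990): unless P = NP, no polynomial algorithm finds an optimal *solution* for all of them. The proof of his Theorem 3 gives this even for grids with both sides $O(\sqrt n)$. On the strength of experiments with about $n^2/4$ triangles, he recommended the randomized implementation GEN2M.

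A user of the generator receives a random member of the hard set. Is that member hard, and how many triangles does it take before the instance determines the planted solution? We know of no earlier analysis of either question. The empirical hardness transition of Verel, Thomson and Rifki (2024) concerns a different generator. Solvable cases such as that of Laurent and Seminaroti (2015) require a monotone structure that these random matrices lack.

We consider GEN2M and its full-grid version GEN1, with $t$ triangles on a grid whose longer side is $m=O(\sqrt n)$. For fixed $\varepsilon>0$, the following hold with probability tending to one.

- If $t/(n\log n)\to\infty$, a polynomial algorithm closes all but an $\varepsilon$ fraction of the gap between the average and optimal values (Theorem 1).
- If $t\ge\varepsilon nm$, a polynomial algorithm finds an optimal solution (Theorem 2).
- Uniqueness of the optimum, up to symmetry, sets in sharply at $t=nm/2$ (Theorem 3). The uniqueness half assumes that the grid is full or that its occupied fraction is bounded away from one.

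The starting point is that the equations of Cyganski, Vaz and Virball disclose more than the optimal value. They give a list of correct statements "$k$ lies between $i$ and $j$" that includes every triangle used. Satisfying such a list is NP-hard even on a line (Opatrny, 1979), and we cannot tell which entries were sampled. We therefore use methods that extra correct statements cannot harm, as in the semirandom models of Feige and Kilian (2001). This also lets us analyze only the first $nm$ steps of the generator, although its steps are dependent.

Several other ideas are borrowed. Semidefinite programming was applied to betweenness by Chor and Sudan (1998). Enumerating a low-dimensional subspace comes from Kolla (2011) and Arora, Barak and Steurer (2010). Lemma 4 is in the spirit of linear programming decoding (Feldman et al., 2007). Approximating, cleaning up and then searching small components is the scheme of Alon and Kahale (1997).

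Section 2 describes the random process. Sections 3 and 4 give the approximate and exact algorithms, and Section 5 establishes the threshold.

## 2. Definitions and preliminaries

The grid is $\{1,\dots,n_x\}\times\{1,\dots,n_y\}$, and a *line* is one of its rows or columns. Throughout,

$$n\le n_xn_y,\qquad m=\max(n_x,n_y)\le A\sqrt n,\qquad \rho=n/(n_xn_y),$$

where $A$ is a constant. Thus both sides are $\Theta(\sqrt n)$ and $\rho\ge A^{-2}$. Implied constants may depend on $A$ and on other fixed parameters. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$.

**Algorithm GEN** (Palubeckis, 1999), with positive integer parameters $t$ and $w$.

1. Choose an $n$-subset $S$ of the grid uniformly. Place the objects on $S$ by a uniformly random bijection, the *planted* assignment. Set the symmetric matrix $W^0$ to zero.
2. Repeat the following $t$ times. Call $k\ne i,j$ *admissible* for $\{i,j\}$ if it lies in the closed rectangle spanned by $i,j$ and $w^0_{ik},w^0_{jk}\ge0$. Choose uniformly a pair with $w^0_{ij}\le0$ that has an admissible $k$. Choose such a $k$, and $\alpha\in\{1,\dots,w\}$, uniformly. Add $\alpha$ to $w^0_{ik}$ and $w^0_{jk}$, and subtract it from $w^0_{ij}$.
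3. Put $w_{\min}=-\min w^0_{ij}$ and $w_{ij}=w^0_{ij}+w_{\min}$ for $i<j$. Output $W$ and $D$.

This is GEN2M, and for $\rho=1$ it is GEN1. The original programs abort after too many draws of a pair with no admissible $k$. This cannot increase the probability of outputting an exceptional instance. GEN1 also deletes unused objects, but by Lemma 2 there are w.h.p. none when $t/(n\log n)\to\infty$.

In the analysis we identify each object with its planted point $p=(x_p,y_p)$. The algorithms do not know this identification.

A triple $T=(i,j;k)$ has unordered *endpoints* $i,j$ and *middle* $k$. It is *true* if $k$ lies in the rectangle spanned by $i,j$, and *used* if Step 2 chose it. Let $W(T)$ be its matrix for $\alpha=1$. Writing $f_0$ for $w_{\min}$ times the sum of all pairwise distances, we have

$$f(\pi)=f_0+\sum_{\text{steps}}\alpha\,\big[d(\pi i,\pi k)+d(\pi k,\pi j)-d(\pi i,\pi j)\big].\tag{2}$$

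So $f_0$ is the optimal value, and $\pi$ is optimal exactly when it keeps every used triple true.

LEMMA 1. *From any output $W$ one can compute in polynomial time $w_{\min}$, $W^0$, and a list $\Theta$ of triples such that $\Theta$ contains all used triples and every optimal assignment keeps all triples of $\Theta$ true.*

*Proof.* No cancellation occurs in Step 2. Hence the positive entries of $W^0$ have twice the total size of the negative ones, as observed in Remark 4 of Palubeckis (1999). So $w_{\min}$ is the unique zero of the strictly decreasing piecewise linear function

$$z\mapsto\sum_{i<j}(w_{ij}-z)^+-2\sum_{i<j}(z-w_{ij})^+.$$

Put $T$ in $\Theta$ if the system $\sum_{T'}\alpha_{T'}W(T')=W^0$, $\alpha\ge0$, has a solution with $\alpha_T>0$. This takes one linear program per triple. Every solution gives an expression of the form (2), whose nonnegative terms must all vanish at an optimum. □

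Define the polytope

$$Z=\{z\in[0,1]^n:\ z_i+z_j-1\le z_k\le z_i+z_j\ \text{ for all }(i,j;k)\in\Theta\}.$$

Its $0/1$ points are called *zero cuts*. They are the $0/1$ vectors with $(z_i-z_k)(z_j-z_k)=0$ on $\Theta$. Under any optimal assignment, the objects on one side of a horizontal or vertical line form a zero cut.

W.h.p. $S$ has the following properties. The first follows from the hypergeometric tail bound and the others from Chebyshev's inequality.

- **(S1)** Every grid rectangle with $a\ge n^{0.1}$ cells contains $(1+o(1))\rho a$ points of $S$, uniformly.
- **(S2)** Some row and some column have both end cells in $S$.
- **(S3)** For each symmetry $\sigma\neq\mathrm{id}$ of the grid, at least $(1-\rho-o(1))n$ points $p\in S$ have $\sigma(p)\notin S$.

We fix such an $S$. If $a,a'$ are the left and right ends of a row, then $x_p=1+\frac12(d(p,a)-d(p,a')+d(a,a'))$, and similarly for $y_p$. By trying all quadruples of points, an algorithm may therefore assume that it knows the coordinates of the points indexing $D$.

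For a true triple put $u=|x_i-x_j|+1$ and $v=|y_i-y_j|+1$. The triple, and its pair of endpoints, are *long* if $\max(u,v)\ge n^{0.1}$ and *short* otherwise. Put

$$\bar P(T)=1/(n^2uv)\ \text{ for long }T,\qquad \bar P(T)=1/n^2\ \text{ for short }T.$$

At a given step, two points are *adjacent* if their current entry of $W^0$ is nonzero. A triple is *fresh* if no two of its points are adjacent. The state is *sparse* if no point has more than $n^{0.05}$ neighbours on any one line. In a sparse state each point has $O(n^{0.55})$ neighbours and lies in $O(n^{1.55})$ triples that are not fresh. Let $\tau=\min(t,nm)$.

LEMMA 2.

*(a) In a sparse state, a true triple $T$ is chosen with probability $O(\bar P(T))$. If $T$ is long, this probability is at most*

$$\frac{2+o(1)}{n^2\rho uv}.\tag{3}$$

*If $T$ is also fresh, the probability has the form (3), and so is $\Omega(n^{-3})$.*

*(b) The sum of $\bar P(T)$ over the true triples containing a given point $p$ is $O(1/n)$. Over those containing $p$ and another point of a given line, it is $O(n^{-3/2}\log^2n)$.*

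*(c) W.h.p. the state remains sparse during the first $\tau$ steps.*

*Proof.* (a) The rectangle of a long pair is covered by $\min(u,v)$ lines. So at most $2n^{0.05}\min(u,v)=o(uv)$ of its points are adjacent to an endpoint. By (S1) the pair has $(1+o(1))\rho uv$ admissible middles. Only $o(n^2)$ pairs are short or adjacent, so the pair is drawn uniformly from $(1+o(1))n^2/2$ candidates. This gives (a).

(b) There are $O(n^{0.4})$ short triples containing $p$, and they contribute $O(n^{-1.6})$. Long triples with endpoint $p$ contribute at most $n^{-2}$ for each other endpoint. At most $uv$ rectangles of size $u\times v$ contain $p$, so long triples with middle $p$ contribute $O(n_xn_y/n^2)$. This proves the first bound.

Long triples containing two given points contribute at most $n^{-2}$ when both are endpoints. Otherwise they contribute $O(n^{-2}\sum_{u,v}1/(uv))=O(n^{-2}\log^2n)$. Summing over a line proves the second bound.

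(c) Until sparsity fails, the number of steps giving $p$ a neighbour on a given line is dominated by a binomial variable of mean $O(\log^2n)$. Each step gives $p$ at most two neighbours. Apply the Chernoff bound and a union bound. □

From now on, a bound on the probability of a bad event refers to its intersection with the event in (c). We may then multiply the conditional one-step estimates of Lemma 2.

Finally, we use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). Let $X_s$ be martingale differences that are symmetric $n\times n$ matrices. If always $\|X_s\|\le R$ and $\|\sum_s\mathbb E(X_s^2\mid\text{past})\|\le V$, then

$$\Pr\Big(\Big\|\sum_sX_s\Big\|\ge a\Big)\le2n\exp\Big(-\frac{a^2}{2V+2Ra/3}\Big).\tag{4}$$

## 3. Near-optimal solutions

For a fixed integer $r\geq5$, divide the grid into $r\times r$ *boxes* of nearly equal size. A box is a *border* box if it meets the boundary of the grid, and an *inner* box otherwise. Each box contains $(1+o(1))n/r^2$ points of $S$. Let $N$ be the largest of these numbers.

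LEMMA 3. *Fix $\eta>0$ and suppose that $t/(n\log n)\to\infty$. From $\Theta$ one can compute in polynomial time a list of $O(1)$ vectors such that, w.h.p., every zero cut is within $\ell_1$-distance $\eta n$ of a vector in the list.*

*Proof.* Take $r\ge25/\eta^2$. Let $L_T$ be the symmetric matrix of the form $(z_i-z_k)(z_j-z_k)$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on every box.

*A deterministic inequality.* Let $B_1,\dots,B_q$ be a maximal diagonal of boxes running upwards and to the right. For $z\in\mathbb R^n$, let $\mu_s$ and $\omega_s$ be the means of $z_p$ and $z_p^2$ on $B_s$. For $2\le s\le q-1$, average $z^\top L_Tz$ over $i\in B_1$, $k\in B_s$, $j\in B_{s+1}$. All these triples are true and long. For $q\ge3$, the sum of the averages is

$$\sum_{s=2}^{q-1}(\mu_1\mu_{s+1}-\mu_1\mu_s-\mu_s\mu_{s+1}+\omega_s)=\mu_1\mu_q-\sum_{s=1}^{q-1}\mu_s\mu_{s+1}+\sum_{s=2}^{q-1}\omega_s .$$

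By $|ab|\le(a^2+b^2)/2$, this is at least $\sum_{s=1}^q(\omega_s-\mu_s^2)-\omega_1-\omega_q$. The end boxes of the diagonals are exactly the border boxes, and diagonals with $q\le2$ contain no others. Summing over the diagonals and multiplying by $N$ gives

$$I-\Pi\preceq\Lambda+\operatorname{Diag}(\gamma^0),\qquad\Lambda=\sum_Tc_TL_T.\tag{5}$$

Here $c_T=N/(|B_1||B_s||B_{s+1}|)=O(n^{-2})$ for the triples just described, and $c_T=0$ for all others. Also $\gamma^0_p=N/|B|$ if $p$ lies in a border box $B$, and $\gamma^0_p=0$ otherwise. Thus $\sum_p\gamma_p^0\le(4r-4)N\le4n/r$.

*Sampling.* Let $P_s(T)$ be the conditional probability of choosing $T$ at step $s\le\tau$, and let $T_s$ be the triple chosen. Put $Y_s=c_{T_s}L_{T_s}/P_s(T_s)$ if the state is sparse and $T_s$ is fresh, and $Y_s=0$ otherwise. By Lemma 2(a), $\|Y_s\|=O(n)$.

We bound norms by absolute row sums. Since each point lies in $O(n^2)$ triples,

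$$\|\mathbb E(Y_s^2\mid\text{past})\|=O(n^2\cdot n^{-4}\cdot n^3)=O(n).$$

In a sparse state, $\mathbb E(Y_s\mid\text{past})$ is the part of $\Lambda$ coming from fresh triples. It differs from $\Lambda$ by $O(n^{1.55}n^{-2})=o(1)$ in norm. By (4), $\|\tau^{-1}\sum_sY_s-\Lambda\|\le1/r$ except with probability $2n\,e^{-\Omega(\tau/n)}=o(1)$. Hence there are coefficients $\beta_T=O(n)$, supported on used triples, with $\|\sum\beta_TL_T-\Lambda\|\le1/r$.

*Computing the list.* Consider the following system in the unknowns $M,\beta,\gamma$:

$$0\preceq M\preceq I,\qquad\operatorname{tr}M\le r^2+1,\qquad\gamma\ge0,\qquad\sum_p\gamma_p\le6n/r,\qquad|\beta_T|\le n^2,$$

$$I-M\preceq\operatorname{Diag}(\gamma)+\sum_{T\in\Theta}\beta_TL_T.$$

By (5), it is satisfied by the coefficients above together with $M=(1-2n^{-2})\Pi+n^{-2}I$ and $\gamma_p=\gamma_p^0+3/(2r)$. Every constraint has inverse polynomial slack. The ellipsoid method therefore finds a feasible point in polynomial time (Grötschel, Lovász and Schrijver, 1988).

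For any feasible point and any zero cut $z$, we have $z^\top(I-M)z\le6n/r$. So $z$ is within Euclidean distance $\sqrt{12n/r}$ of the span of the eigenvectors of $M$ with eigenvalue at least $1/2$. This span has dimension at most $2r^2+2$. Output a $\sqrt{n/r}$-net of its ball of radius $\sqrt n$, which has $O(1)$ elements. The Euclidean error is below $5\sqrt{n/r}$, with room for numerical approximation. The $\ell_1$-error is therefore below $5n/\sqrt r\le\eta n$. □

Let $f_{\rm ave}$ be the mean of $f$ over all assignments. The next theorem uses the measure of quality preferred by Palubeckis (1999).

THEOREM 1. *Fix $A$ and $\varepsilon>0$. There is a polynomial algorithm which, if $m\le A\sqrt n$ and $t/(n\log n)\to\infty$, w.h.p. finds an assignment $\pi$ with $f(\pi)-f_0\le\varepsilon(f_{\rm ave}-f_0)$.*

*Proof.* The case $t>nm$ follows from Theorem 2, whose proof does not use the present theorem. Let $t\le nm$, and let $1/\delta$ be a large integer. For $1\le a<1/\delta$, let $\chi_a$ be the indicator of $\{x_p\le a\delta n_x\}$.

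Apply Lemma 3 with $\eta=\delta$. By trying all choices from the list, we may assume that we have vectors $g_a$ with $\|g_a-\chi_a\|_1\le\delta n$. The estimates $\xi_p=\delta n_x\sum_a(1-g_a(p))$ satisfy $\sum_p|\xi_p-x_p|\le2\delta nm$. Estimate the second coordinates in the same way.

Let $\pi$ be a minimum-cost matching of the estimated positions to $S$. The planted matching costs at most $4\delta nm$, so $\sum_pd(p,\pi p)\le8\delta nm$.

The bracket in (2) is at most twice the total displacement of $i,j,k$. By Lemma 2 and the Chernoff bound, w.h.p. each object occurs in $O(t/n)$ steps. Hence $f(\pi)-f_0=O(\delta wtm)$.

On the other hand, $f_{\rm ave}-f_0$ is the sum of the weights $\alpha$ times the mean distance in $S$. This is w.h.p. $\Omega(wtm)$. Both implied constants depend only on $A$. Choose $\delta$ small enough, and output the best assignment over all trials. □

## 4. Optimal solutions

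In this section $0<\varepsilon\le1/2$ is fixed and $t\ge\varepsilon nm$. The first $\lfloor\varepsilon nm/2\rfloor$ steps are *early*, and the remaining steps up to $\tau$ are *late*. Statements about columns also hold with rows and columns exchanged.

We first show that an approximate cut lying in $Z$ makes no mistakes away from the cutting line.

LEMMA 4. *Fix $0<\delta<1/2$. W.h.p. the following holds for every $c\in[\delta n_x,(1-\delta)n_x]$. Let $\chi$ be the indicator of $\{x_p\le c\}$. If $z\in Z$ and $\|z-\chi\|_1\le\delta n/1600$, then $|z_p-\chi_p|<1/2$ whenever $|x_p-c|\ge\delta n_x$.*

*Proof.* Put $e_p=|z_p-\chi_p|$ and $\kappa=\delta/100$. For $0\le a\le3$, let $S_a=\{p\in S:|x_p-c|\ge2^{-a}\delta n_x\}$.

For $a\le2$, a *witness* for $p\in S_a$ is a true triple $(p,j;k)$ with $j,k\in S_{a+1}$ and $\chi_p=\chi_k\ne\chi_j$. If a witness is used, the inequalities defining $Z$ give

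$$e_p\le e_j+e_k.\tag{6}$$

Suppose that $x_p<c$ and $y_p\le n_y/2$; the other cases are reflections. We obtain a long witness from any $k$ and $j$ with

$$2^{-a-1}\delta n_x\le c-x_k\le2^{-a}\delta n_x,\qquad n_y/2<y_k\le3n_y/4,$$

$$x_j\ge c+2^{-a-1}\delta n_x,\qquad y_j>3n_y/4.$$

By (S1), there are at least $2\kappa n$ choices for each of $k$ and $j$.

Fix a nonempty set $U\subseteq S_a$ and a set $B$ with $|B|\le\min(\kappa n,n^{0.4}|U|)$. In a sparse state, the points of $U$ have $\Omega(|U|n^2)$ fresh long witnesses with $j,k\notin B$. The probability that none is used is $\exp(-\Omega(|U|\sqrt n))$. For a given size of $U$, there are $\exp(O(|U|n^{0.4}\log n))$ choices of $U$ and $B$. There are only $O(\sqrt n)$ essentially different values of $c$. So w.h.p. every such pair $U,B$ has a used witness.

Let $U_a=\{p\in S_a:e_p\ge2^{-a-1}\}$. By (6), every used witness for a point of $U_a$ has $j$ or $k$ in $U_{a+1}$. Thus $U_a\neq\emptyset$ implies $|U_{a+1}|>\min(\kappa n,n^{0.4}|U_a|)$. If $U_0\ne\emptyset$, then $|U_3|>\kappa n$. This gives $\|e\|_1>\kappa n/16$, a contradiction. □

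Put $\theta=(\varepsilon/15)^2$ and $b=n/n_x$. Every column contains $(1+o(1))b$ points. Call a triple *wide* if $|x_i-x_j|>8\delta n_x$. Each wide early triple defines two arcs, one from its left endpoint to its middle and one from its middle to its right endpoint.

LEMMA 5. *If $\delta$ is a sufficiently small constant, then w.h.p. each column contains a set, its **core**, that is strongly connected by these arcs and misses fewer than $\theta b$ of the column's points. Moreover, an arc leads from the core of column $c$ to that of column $c+1$, for every $c<n_x$.*

*Proof.* Let $U,V$ be disjoint sets of at least $\theta b/2$ points each. Suppose that $U$ lies in column $c$ and $V$ lies in column $c$ or $c+1$. We show that w.h.p. there is an arc from $U$ to $V$ for all such pairs.

Let $c\le n_x/2$. Take $i\in U$, and take $k\in V$ outside the top and bottom $\theta n_y/16$ rows. There are at least $\theta^2b^2/8$ such pairs. Every column $x$ with $8\delta n_x<x-c\le n_x/3$ contains at least $\theta b/17$ points $j$ for which $(i,j;k)$ is true.

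In a sparse state, all but an $o(1)$ fraction of these triples are fresh in each column $x$. By (3), a fresh one has probability at least $1/(n^2bu)$. There are $\Omega(\varepsilon n^2/b)$ early steps. Summing over $u$, the probability of getting no arc is at most

$$\exp\big(-c_0\,\varepsilon\theta^3b\ln(1/(24\delta))\big),$$

where $c_0>0$ is absolute. For $c>n_x/2$, the same bound follows by taking the middle in $U$, the right endpoint in $V$, and the other endpoint far to the left. There are at most $n4^{2b}$ pairs $U,V$, so the claim holds for small $\delta$.

Now order the strong components within a column topologically. Take the first component at which the accumulated number of points reaches $\theta b/2$. Fewer than $\theta b/2$ points precede it. Fewer than $\theta b/2$ points follow it, since no arc goes backwards. This component is the core. The claim also supplies the arcs between consecutive cores. □

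Fix $\delta$ for which Lemma 5 holds for rows and columns, with $1/\delta$ an integer. The cores depend only on the early steps.

If $(p,j;k)$ is true and $x_k<x_j$, then $x_p\le x_k$. If instead $x_k>x_j$, then $x_p\ge x_k$. Collect these bounds on $x_p$ from the late triples in which $j$ and $k$ belong to column cores. Collect bounds on $y_p$ in the same way, using row cores. Together they define a grid rectangle $E_p^*$ containing $p$.

We say that $p$ *leaks by $s$* in one of the four directions if $E_p^*$ contains the cell $s$ steps from $p$ in that direction. Put

$$\nu=1+\varepsilon/2\ \text{ if }t\ge(\tfrac12+\varepsilon)nm,\qquad\nu=\varepsilon/2\ \text{ otherwise.}$$

LEMMA 6. *Fix positive integers $s$ and $g$, and condition on early steps for which the cores exist. Take $g$ distinct pairs (point, direction). Suppose that $\ell_a\ge1$ grid cells lie beyond the $a$th point in its direction. The probability that all $g$ leak by $s$ is*

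$$O\Big(\prod_{a=1}^g\ell_a^{-\nu s}\Big).$$

*Proof.* Consider $p$ and the direction to the right, with $\ell$ cells beyond $p$. Call a true triple $(p,j;k)$ a *blocker* if $j,k$ belong to column cores and

$$x_p\le x_k<x_p+s,\qquad x_j>x_p+2s,\qquad v\ge\sqrt\theta\,n_y,\qquad|y_k-y_p|,\ |y_k-y_j|\ge s.$$

A late blocker prevents the leak. Define blockers for the other directions symmetrically.

A triple is a blocker for at most one pair (point, direction). Indeed, its middle is at distance less than $s$ from exactly one endpoint in exactly one coordinate. This identifies the point and the axis, and the other endpoint identifies the direction.

Consider a sparse state and a value $u$ with $2s+2\le u\le\ell+1$. The corresponding column offers at least $(1-2\sqrt\theta-\theta-o(1))b$ choices of $j$ not adjacent to $p$. For each of them, each of the $s$ columns available to $k$ offers at least

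$$(1-o(1))\rho v-\theta b\ge(1-\sqrt\theta-o(1))\rho v$$

choices that make the blocker fresh. By (3) and $b/n^2\ge1/(nm)$, a step chooses a blocker with probability at least

$$(1-5\sqrt\theta)\,\frac{2s\,(\ln\ell-O(1))}{nm}.\tag{7}$$

There are at least $\varepsilon nm/2$ late steps. When $t\ge(\frac12+\varepsilon)nm$, there are at least $(1+\varepsilon)nm/2$. Since $5\sqrt\theta=\varepsilon/3$, in both cases the sum of (7) over the late steps is at least $\nu s\ln\ell-O(1)$. The $g$ sets of blockers are disjoint, so their probabilities add at every step. The bound follows. □

Leaks towards a nearby side of the grid can be common. The next lemma shows that a bijection can make little use of them.

Call a direction *major* for $p$ if at least a quarter of the corresponding side of the grid lies beyond $p$, and *minor* otherwise. Call $p$ *loose* if it leaks by 1 in a major direction. Put $h=\lfloor4/\varepsilon\rfloor+1$ and $C=4h^2$. Then $\nu h/2>1$.

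LEMMA 7. *W.h.p. the following holds for every permutation $\pi$ of $S$ with $\pi(p)\in E_p^*$ for all $p$. Each nontrivial cycle of $\pi$ contains a loose point and has total rectilinear length at most $C$. If $t\ge(\frac12+\varepsilon)nm$, then $\pi$ is the identity.*

*Proof.* By Lemma 6, the expected number of leaks by $h$ in a major direction is $O(n^{1-\nu h/2})=o(1)$. The same bound holds for the expected number of sets of $h$ loose points with diameter at most $C$. Assume that neither occurs.

Define the *depth* of $p$ as $\min(x_p-1,n_x-x_p)+\min(y_p-1,n_y-y_p)$. Split each step of a cycle into a horizontal and a vertical move. A move in a major direction has length less than $h$ and occurs only in a step leaving a loose point. A move in a minor direction decreases the depth by exactly its length.

Traverse the cycle from a point of minimum depth. Consider an initial segment in which $g$ steps leave loose points. Its major moves have total length at most $2hg$. So do its minor moves, because the depth cannot fall below its initial value. The segment therefore has length at most $4hg$.

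The value $g=h$ would give $h$ loose points with diameter at most $C$. Hence $g<h$ for the whole cycle, and $g\ge1$ because the cycle has positive length. This proves the first assertion.

Now let $\nu>1$. A nontrivial cycle contains two points, at distance at most $C$, that leak in opposite directions. For the horizontal directions, Lemma 6 bounds the expected number of such pairs by

$$O\Big(n_y\sum_{\substack{\ell,\ell'\ge1\\|\ell+\ell'-n_x|\le C+1}}(\ell\ell')^{-\nu}\Big)=O(n_yn_x^{-\nu})=o(1).$$

The vertical directions are treated in the same way. □

We can now state the algorithm. Put $H=h(2C+1)^2$. A trial is abandoned whenever one of its instructions cannot be carried out.

**Algorithm SOLVE**

1. Compute $W^0$, $f_0$, $\Theta$, and the list of Lemma 3 with $\eta=\delta/3200$. Make one trial of Steps 2–6 for each choice of vectors $g_a,g'_a$ $(1\le a<1/\delta)$ from the list.
2. Find $z_a\in Z$ nearest to $g_a$ in the $\ell_1$-norm. Put $\xi_p=\delta n_x\,|\{a:z_a(p)<1/2\}|$.
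3. For each $(i,j;k)\in\Theta$ with $\xi_j-\xi_i>4\delta n_x$, draw arcs $i\to k\to j$. Number the strong components with more than $2b/3$ objects as $1,\dots,n_x$, in order of reachability. Take these numbers as the first coordinates of their members. Obtain second coordinates in the same way from the $g'_a$.
4. For each $(p,j;k)\in\Theta$ such that $j,k$ have received different values of a coordinate, record the resulting bound on that coordinate of $p$. Let $E_p$ be the set of points of $S$ satisfying all bounds for $p$. By bipartite matching, find the set $R_p$ of points that $p$ occupies in some assignment respecting all the sets $E_q$.
5. Call $p$ *movable* if $|R_p|>1$. Link two movable objects $p,q$ if $R_p\cap R_q\ne\emptyset$. Also link them if $w^0_{pq}\ne0$ and the intervals spanned by $R_p$ and $R_q$ on some axis intersect. Abandon the trial if a component has $H$ or more objects.
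6. Minimize $f$ over the assignments with $\pi(p)\in R_p$, by enumeration in each component separately. If the value is $f_0$, output the assignment.

THEOREM 2. *Fix $A$ and $0<\varepsilon\le1/2$. SOLVE runs in polynomial time, and any assignment it outputs is optimal. If $m\le A\sqrt n$ and $t\ge\varepsilon nm$, it outputs an assignment w.h.p.*

*Proof.* We first justify Step 6. In $f(\pi)-f_0=\sum_{p<q}w^0_{pq}\,d(\pi p,\pi q)$, consider one coordinate of one nonzero term. It is a sum of functions of single objects if the two intervals are disjoint or one of the objects is not movable. Otherwise both objects lie in one component. Different components use disjoint sets of points, and no movable object can use the point of an immovable one. So the minimization separates.

The number of trials is constant, apart from the polynomial search for the coordinates of $S$. The running time is therefore polynomial, and Step 6 verifies optimality.

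By Lemma 3, w.h.p. some trial has every $g_a$ within $\eta n$ of the indicator of $\{x_p\le a\delta n_x\}$, and similarly for the $g'_a$. These indicators belong to $Z$, so each $z_a$ is within $2\eta n$ of its indicator. Lemma 4 then gives $|\xi_p-x_p|\le2\delta n_x$ for all $p$.

Consequently no arc of Step 3 points to the left, and every arc of Lemma 5 is present. Each strong component lies in one column. There is exactly one large component in each column, and it contains the core. All coordinates assigned in Step 3 are thus correct, and $p\in E_p\subseteq E_p^*$. In particular, the planted assignment is among those considered in Step 6.

If $t>nm$, no object is movable by Lemma 7, and we are done. It remains to bound the components when $t\le nm$, that is, when $t=\tau$.

By Lemma 7, every movable object is within distance $C$ of a loose point, and every point of $R_p$ is within distance $C$ of $p$. Two linked objects therefore either are at distance at most $2C$, or lie in a common used triple and differ by at most $2C$ in one coordinate.

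Suppose that $H$ objects form a connected set. At least $h$ distinct loose points lie within distance $C$ of this set. Describe the set by choosing a root, in at most $n$ ways, and attaching each further object to an earlier object $q$. The new object is specified in one of three ways:

- it is within distance $2C$ of $q$;
- it belongs to a triple already listed;
- it belongs to a newly listed triple, given with its step number, that contains $q$ and another point on one of the $O(1)$ lines near $q$.

The first two ways allow $O(1)$ choices. For the third, Lemma 2(b) shows that the sum of $\bar P$ over all choices of step and triple is $O(\log^2n)$. Finally choose the $h$ loose points and their major directions, in $O(1)$ ways.

For a fixed description, apply Lemma 2(a) at the listed steps and (7) at all other late steps. Omitting $O(1)$ late steps changes the bound of Lemma 6 by only a constant factor. The description is therefore realized with probability $O(n^{-\nu h/2}\prod\bar P(T))$, where the product is over the listed triples. The sum over all descriptions is

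$$O\big(n^{1-\nu h/2}(\log n)^{2H}\big)=o(1).$$

So w.h.p. the trial passes Step 5 and outputs an optimal assignment. □

REMARK. The values of the positive weights $\alpha$ play no part in this proof, and neither does the distribution of the steps after the first $nm$. An adversary may choose all of them, subject to the rules of GEN.

## 5. The number of optimal solutions

To prove uniqueness, we must exclude optimal assignments that are far from every symmetric image of the planted one. Here a *half-plane* is the set of points of $S$ on one side of a horizontal or vertical line. It may be empty or all of $S$.

LEMMA 8. *Fix $\varepsilon,\eta>0$, and let $t\ge\varepsilon nm$. W.h.p. every zero cut differs from some half-plane in at most $\eta n$ points.*

*Proof.* Use $r\times r$ boxes with $r\ge\max(5,8/\eta)$. Take three boxes whose row and column indices are both strictly monotone. In each, take a subset containing at least a $1/r$ fraction of its points.

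A step from a sparse state chooses a triple across these subsets, with its middle in the middle box, with probability $\Omega(1)$. No such triple is used with probability $\exp(-\Omega(n^{3/2}))$. There are $2^{O(n)}$ choices of subsets, so w.h.p. every choice receives a triple.

Given a zero cut, say that a value is *present* in a box if at least a $1/r$ fraction of the box has that value. Every box has a present value. No three boxes as above can have the values $0,1,0$ or $1,0,1$ present in this order.

Choose a present value in each corner box. If two opposite corners agree, the other value is absent from all inner boxes. The cut then differs from a constant in at most $8n/r$ points.

Otherwise, by symmetry, the left corners have value 1 and the right corners have value 0. If 1 is present in an inner box, then 0 is absent from all inner boxes strictly to its left and outside its row. If 0 is present in an inner box, then 1 is absent from all inner boxes strictly to its right and outside its row.

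It follows that 0 cannot be present in an inner box two or more columns to the left of an inner box where 1 is present. Otherwise some inner box in an intermediate column would have no present value. Outside the border and two columns of boxes, the present values therefore agree with a half-plane. The total error is at most $n/r+6rN\le8n/r$. □

THEOREM 3. *Fix $A$ and $0<\varepsilon<1/2$, and let $m\le A\sqrt n$.*

*(a) If $t\le(\frac12-\varepsilon)nm$, then w.h.p. the output of GEN has at least $2^{n^\varepsilon}$ optimal assignments.*

*(b) Let $t\ge(\frac12+\varepsilon)nm$. If $\rho\le1-\varepsilon$, then w.h.p. the planted assignment is the only optimal one. If $\rho=1$, then w.h.p. the optimal assignments are exactly its images under the symmetries of the grid.*

*Proof.* (a) Assume that $m=n_x$. A *domino* is a pair $p=(x,y)$, $p'=(x+1,y)$ of points of $S$ with $x$ odd and $y\le n_y/\log^2n$. Dominoes are disjoint. By Chebyshev's inequality there are w.h.p. $n^{1-o(1)}$ of them.

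A triple *hits* a domino in any of the following cases:

1. $p$ is an endpoint, the middle is in the column of $p$, and the other endpoint is not to the left of $p$;
2. $p'$ is an endpoint, the middle is in the column of $p'$, and the other endpoint is not to the right of $p'$;
3. $p$ or $p'$ is the middle, and an endpoint lies in one of the domino's two columns.

Interchange the two objects in each of any collection of dominoes that are never hit. We claim that every used triple stays true. Name its endpoints so that $x_i\le x_k\le x_j$. The first inequality can fail only if $i$ and $k$ lie in the same pair of columns $\{2a-1,2a\}$. If $k$ was moved, this is case 3. If not, then $i$ was moved to the right out of the column of $k$, which is case 1. The second inequality is symmetric, and the second coordinates do not change. So all these assignments are optimal, and it suffices to show that more than $n^\varepsilon$ dominoes are never hit.

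Consider a step from a sparse state. In case 1, endpoints $j$ with $v\ge n^{0.1}$ contribute, by (S1) and (3), at most

$$\sum_{u\le n_x}b\cdot\rho v\cdot\frac{2+o(1)}{n^2\rho uv}=(1+o(1))\frac{\ln n}{nm}.$$

The other long triples contribute $O(n^{-1.9}\log n)$, and the short ones $O(n^{-1.6})$. Case 2 is the same.

In case 3, for each $v$ there are at most $y$ vertical intervals of length $v$ containing row $y$. Long triples therefore contribute $O(n^{-2}y\sum_{u,v}1/(uv))=O(n^{-3/2})$, and short ones again $O(n^{-1.6})$. In total, a given domino is hit with probability at most

$$\lambda=(2+o(1))\frac{\ln n}{nm}.$$

Let $X_s$ count the dominoes not hit in the first $s$ steps. Stop the process when $X_s\le n^\varepsilon$ or sparsity fails. A step hits at most three dominoes, so before stopping,

$$\mathbb E\Big(\frac1{X_{s+1}}\,\Big|\,\text{past}\Big)\le\frac1{X_s}+\frac{\lambda X_s}{X_s(X_s-3)}=\frac{1+(1+o(1))\lambda}{X_s}.$$

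The stopped process thus satisfies $\mathbb E(1/X_t)\le n^{-1+o(1)}e^{(1+o(1))\lambda t}\le n^{-2\varepsilon+o(1)}$. By Markov's inequality, $\Pr(X_t\le n^\varepsilon)\le n^{-\varepsilon+o(1)}$. This proves (a).

(b) Use the constants of Section 4, and assume the conclusions of Lemmas 4, 5, 7 and 8, the last with $\eta=\delta/5000$. Let $\pi=(\varphi,\psi)$ be an optimal assignment, written in coordinates.

Each set $\{\varphi\le a\}$ is a zero cut of size $(a/n_x+o(1))n$. It is therefore within $3\eta n$ of a left, right, lower or upper half-plane of relative width $a/n_x$. For widths in $[\delta,1-\delta]$, half-planes of different types and nearly equal widths differ in at least $(\delta-o(1))n$ points. Consecutive sets $\{\varphi\le a\}$ differ in $O(\sqrt n)$ points. So the type is the same for all $a$ with $\delta\le a/n_x\le1-\delta$. We say that $\varphi$ *follows* $x$ if the type is left or right, and follows $y$ otherwise.

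Suppose, for example, that the type is left. For a wide triple, choose $a$ near the midpoint of the first coordinates of its endpoints. Lemma 4 shows that $\varphi$ is smaller at the left endpoint than at the right one. Since $\pi$ keeps used triples true, $\varphi$ is nondecreasing along all arcs of Lemma 5. It is thus constant on each column core and monotone from core to core. The other types, and the function $\psi$, are treated in the same way.

The sets $\{\varphi\le n_x/2\}$ and $\{\psi\le n_y/2\}$ share $(\frac14+o(1))n$ points. Hence $\varphi$ and $\psi$ follow different axes.

- If $\varphi$ follows $x$, each core fills more than half of the line to which it is sent. Different column cores then go to different columns, and different row cores to different rows.
- If $\varphi$ follows $y$, row cores fit into columns and column cores fit into rows. So $n_x/n_y$ and $n_y/n_x$ are both at least $1-\theta-o(1)$. Again each core fills more than half of its new line. Both maps of lines are then injective, which forces $n_x=n_y$.

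In either case the maps of lines are monotone bijections. So there is a symmetry $\sigma$ of the grid such that $\sigma^{-1}\pi$ preserves $x$ on the column cores and $y$ on the row cores. It also keeps all used triples true, and therefore $\sigma^{-1}\pi(p)\in E_p^*$ for every $p$.

If $\rho=1$, then $\sigma^{-1}\pi$ is a permutation of $S$, and Lemma 7 gives $\pi=\sigma$. Conversely, every symmetry is optimal.

If $\rho\le1-\varepsilon$, then $\sigma(p)=\pi(p)\in S$ for every $p$ lying in both a row core and a column core. At most $2\theta n$ points are excluded, and $2\theta<\varepsilon$. By (S3), $\sigma$ is the identity. Lemma 7 now shows that $\pi$ is the identity as well. □

## 6. Conclusions

On grids with sides $O(\sqrt n)$, the triangle generator can have a hard set of outputs while almost all of its probability lies on polynomially solvable instances. This happens once the number of triangles is any fixed positive multiple of $nm$. In particular, it happens below the uniqueness threshold $nm/2$, and far below the scaling $n^2/4$ used for testing. Adding more triangles does not restore the difficulty.

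The results are asymptotic, the constants in SOLVE are large, and we have run no experiments. They do not contradict the observation that multi-start descent struggles on instances with about a hundred objects.

Two cases remain open. For $t=o(nm)$ we do not know whether exact optima can be found efficiently, although Theorem 1 gives near-optimal solutions when $t/(n\log n)\to\infty$. We have also not analyzed the generators with other point sets or with graphs larger than triangles, namely GEN3–GEN5 and that of Palubeckis (2000).
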